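# Symplecticity and Energy Drift Certify Local Simulators of Anharmonic Graph-Hamiltonian Laws

Claude

*Autonomous unpublished manuscript*

## Abstract

Learned simulators are often checked for symplecticity and energy conservation, on the understanding that these checks establish consistency but not correctness. We prove that on anharmonic lattices they establish correctness too. Fix a pinned, non-quadratic, analytic graph-Hamiltonian law on a translation-invariant graph over $\mathbb Z^d$, with any $d\ge1$. Every analytic, exponentially local map that is symplectic and conserves this energy is the exact flow for some time, up to a lattice shift and a sign. The result is stable, with thresholds independent of the number of nodes. Residuals evaluated at two random states certify, at all but a small fraction of nodes, accuracy on every state in the test region. Applied to the true transition map, the theorem shows that the energy drift of one observed transition tests a learned law, with no realizability assumption. The conclusion fails for every quadratic law. The key step shows that every anharmonic lattice in this class has a wave-scattering process that changes the number of waves.

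## 1. Introduction: When Does Passing the Checks Mean Being Right?

Sunder (2026) proposes that a scientific agent maintain a graph-local Hamiltonian and test its rollouts for symplecticity and energy drift before acting. That paper explicitly stops short of claiming that the tests imply correctness. We ask the question this leaves: *which maps can pass the verifier?*

For an anharmonic lattice, only the flow of the law can pass, up to its obvious symmetries. A map that passes sends solutions to solutions, so it must respect every scattering process among small waves. We show that there are always enough such processes to determine the map.

**Why this matters for verification.** The residuals need no reference trajectory, and the test below does not depend on how the simulator was trained. The same theorem covers two comparisons: a simulator against a law, and a law against nature.

**Scope and assumptions.** The law is homogeneous, with one degree of freedom per node and a fixed action. The map under test is analytic, with exponentially decaying influence. It need not share weights, have a finite receptive field, be close to the identity, or depend on a step-size parameter.

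The closest earlier result is due to Ge & Marsden (1988). They show that a symplectic, energy-conserving integrator is a time reparametrization of the flow, *provided the system has no other conserved quantities*. That hypothesis has to be supplied separately, and conservation has to be exact. Chartier et al. (2006) and Tupper (2006) prove obstructions for methods required to work on all Hamiltonians. Chen et al. (2026) obtain size-uniform bounds for learned lattice simulators, conditional on local approximation errors. Absence of local conserved quantities is known for various quantum systems, beginning with Shiraishi (2019). Cedillo Vayson de Pradenne et al. (2026) use a quantitative form of it for learning, under the promise that the evolution comes from the model class. They leave soundness without that promise open in their setting.

Our method also has precedents. Constraining symmetries by scattering is the idea of Coleman & Mandula (1967). Zakharov & Schulman (1988) developed it for integrals of classical wave systems, and Spohn (2006) classified the collisional invariants of lattice pair collisions for $d\ge2$. These arguments need nonvanishing amplitudes as an input, and pair collisions leave wave number conserved. The principle that scattering forces production goes back to Aks (1965) in relativistic field theory.

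**Novelty.** We prove the required nonvanishing for every anharmonic law in our class, including chains. We then classify finite transformations rather than conserved quantities, and make the classification stable uniformly in system size. To our knowledge, this is the first Ge–Marsden theorem for many-body lattices that has no nonintegrability hypothesis.

**Contributions.**

1. **Soundness and completeness:** small residuals are equivalent to local agreement with the flow, with size-independent thresholds (Theorem 4.1).
2. **Rigidity:** a classification of all local analytic maps that fix the rest state and send solutions to solutions (Theorem 4.2).
3. **Ground truth:** a test of a learned law from one real transition (Corollary 4.5).
4. **Sharpness:** within our class, the verifier is sound exactly for the non-quadratic laws (Theorem 4.7).

**What we claim.** The two residuals determine the dynamics up to elapsed time, shift and sign.
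**What we do not claim.** We give no numerical value for the thresholds, and we do not treat arbitrary graphs or non-analytic simulators.

## 2. Laws and Simulators

Let $E\subset\mathbb Z^d\setminus\{0\}$ be a finite set that generates $\mathbb Z^d$ and contains at most one of each pair $\pm a$. The node set $V$ is either $\mathbb Z^d$ or the torus $(\mathbb Z/L\mathbb Z)^d$, which has $N=L^d$ nodes. With $x_j=(q_j,p_j)$, the law is

$$H(x)=\sum_{j\in V}h_j(x),\qquad h_j=\tfrac12p_j^2+U(q_j)+\sum_{a\in E}W_a(q_{j+a}-q_j).$$

Write $f=J\nabla H$ for its vector field, $\Phi_t$ for its flow, and $\Lambda=Df(0)$.

**Assumption 2.1 (Pinned analytic law).**

1. $U$ and the $W_a$ are real analytic, nonnegative, and zero at $0$, with $U''(0)=m^2>0$ and $W_a''(0)=c_a>0$.
2. Either $U$ vanishes only at $0$, or the $q_j$ are angles, all potentials are $2\pi$-periodic, and $U$ vanishes only on $2\pi\mathbb Z$.
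3. Bounded subsets of $\ell^\infty$ stay bounded under the flow over bounded times.

Item 3 holds whenever the $W_a''$ are bounded. Indeed, then $|W_a'|^2\le CW_a$, and Gronwall's inequality applies to $\sup_jh_j$. Identical coupled pendula and the $\phi^4$ lattice are examples. We call $H$ *anharmonic* if some potential is not quadratic, and *even* if all potentials are even.

**Definition 2.2 (Local simulator).** Fix a box $K=[-b,b]^2$ and constants $r_0,\gamma,B>0$. Let $\widetilde K\subset\mathbb C^2$ be the open $r_0$-neighborhood of $K$. The class $\mathcal S$ consists of maps $\Psi:\widetilde K^V\to(\mathbb C^2)^V$ that are holomorphic in each coordinate, are real on real states, and satisfy

$$|\Psi_j(x)|\le B,\qquad |\Psi_j(x)-\Psi_j(y)|\le B\sum_l e^{-\gamma|j-l|}|x_l-y_l|. \tag{1}$$

For angles, we choose lifts so that the position part of $\Psi_j(0)$ lies in $[-\pi,\pi]$.

With constants independent of $N$, this covers explicit Runge–Kutta and Verlet steps and exact flows. It also covers message-passing networks with tanh, softplus or GELU activations and bounded depth, width and weights.

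**Definition 2.3 (Trivial symmetry).** Let $(S_vx)_j=x_{j+v}$. A trivial symmetry is a map $\sigma S_v\Phi_t$ with $v\in\mathbb Z^d$, $t\in\mathbb R$ and $\sigma=\pm1$, where $\sigma=-1$ is allowed only if $H$ is even.

Trivial symmetries pass both checks exactly, so the checks cannot exclude them. On $\mathbb Z^d$, those that belong to $\mathcal S$ satisfy $|t|,|v|\le T$ for a constant $T=T(H,\mathcal S)$ (Lemma A.2).

**Definition 2.4 (Faithful simulator).** A simulator on a torus is *$\varepsilon$-accurate at node $o$* if some trivial symmetry $g$ with $|t|,|v|\le T$ satisfies

$$\sup_{x\in K^V}|\Psi_j(x)-g_j(x)|\le\varepsilon\qquad\text{whenever }|j-o|\le1/\varepsilon .$$

It is *$\varepsilon$-faithful* if it is $\varepsilon$-accurate at all but $\varepsilon N$ nodes.

## 3. A Two-State Verifier

We use the residuals of Sunder (2026), normalized for system size. Put

$$Q(x)=D\Psi(x)^\top JD\Psi(x)-J,\qquad \Delta(x)=H(\Psi(x))-H(x).$$

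**Algorithm 1** Two-State Verifier

> **Require:** law $H$, simulator $\Psi$ on a torus, threshold $\delta$
> 1. Draw $x,x'$ independently and uniformly from $K^V$.
> 2. Compute
> $$\rho=\frac{\|Q(x)\|_F}{\sqrt N}+\frac{|\Delta(x)|}{N}+\frac{|\Delta(x)-\Delta(x')|}{\sqrt N}.$$
> 3. Accept if $\rho\le\delta$.

Two states are used because the mean and the fluctuation of the drift have different scales, $N$ and $\sqrt N$.

## 4. Soundness of the Verifier

Assumption 2.1 is in force throughout. All proofs are in the appendices.

> **Theorem map: anharmonicity to certification**
> a nonzero anharmonic coefficient
> $\Rightarrow$ a real scattering process that changes wave number
> $\Rightarrow$ every local symmetry has trivial linearization
> $\Rightarrow$ every local symmetry is trivial
> $\Rightarrow$ small residuals imply faithfulness

**Theorem 4.1 (Size-independent certification).** *Let $H$ be anharmonic and fix the class $\mathcal S$.*

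*(a) For every $\varepsilon>0$ there are $\delta>0$ and $L_0$ such that, for all $L\ge L_0$, every $\Psi\in\mathcal S$ with $\Pr(\rho\le\delta)\ge\varepsilon$ is $\varepsilon$-faithful.*

*(b) For every $\delta>0$ there are $\varepsilon>0$ and $L_0$ such that, for all $L\ge L_0$, every $\varepsilon$-faithful $\Psi\in\mathcal S$ has $\Pr(\rho\le\delta)\ge1-\delta$.*

This rests on an exact classification on the infinite lattice.

**Theorem 4.2 (Rigidity).** *Let $H$ be anharmonic and $V=\mathbb Z^d$. Suppose $\Psi\in\mathcal S$ satisfies*

$$\Psi(0)=0,\qquad f(\Psi(x))=D\Psi(x)f(x)\quad\text{for }x\text{ near }0\text{ in }\ell^\infty. \tag{2}$$

*Then on $K^V$ the map $\Psi$ is either zero or a trivial symmetry.*

The main input is the next proposition. A *resonance* is a tuple of linear waves whose momenta and signed frequencies $\omega_\alpha$ sum to zero. It is *active* if it is nondegenerate and its scattering amplitude is nonzero. Appendix B gives the precise definitions.

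**Proposition 4.3 (Wave production).** *If $H$ is anharmonic, there is a real active resonance of at least five waves with $\sum_\alpha\operatorname{sgn}\omega_\alpha=2$. If $H$ is not even, there is also one with $\sum_\alpha\operatorname{sgn}\omega_\alpha=1$.*

No calculation at a fixed order can prove this, because the number of waves needed grows without bound as the frequency band narrows. We first find processes at complex momenta and join them into large ones. We then move these to real momenta, letting many spectator waves absorb the displacement.

**Corollary 4.4 (Unconditional Ge–Marsden theorem).** *Let $H$ be anharmonic and $V=\mathbb Z^d$. Suppose $\Psi\in\mathcal S$ is symplectic, in the form $D\Psi JD\Psi^\top=J$, and $H(\Psi(x))=H(x)$ for all finitely supported $x\in K^V$. Then $\Psi$ is a trivial symmetry. If its receptive field is bounded, then $t=0$.*

**Corollary 4.5 (One transition tests a law).** *Let $H$ be an anharmonic candidate law. For every $\varepsilon>0$ there are $\delta>0$ and $L_0$ with the following property. If $L\ge L_0$, and the true transition map $\Psi_\star\in\mathcal S$ is symplectic but not $\varepsilon$-faithful to $H$, then for uniform $x\in K^V$,*

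$$\Pr\big(|H(\Psi_\star(x))-H(x)|>\delta\sqrt N\big)\ge1-\varepsilon .$$

The true system may be inhomogeneous or time dependent, and it may have many-body terms or edges missing from the candidate graph. It is only required to have a symplectic transition map in $\mathcal S$.

**Corollary 4.6 (Shared weights and a fixed clock).** *In Theorem 4.1(a), take $\varepsilon<1$.*

*(i) If $\Psi$ commutes with shifts, then one trivial symmetry $g$ satisfies $\sup_{x\in K^V}\max_j|\Psi_j(x)-g_j(x)|\le\varepsilon$.*

*(ii) Fix $h\in\mathbb R$. If $\|D\Psi(0)-e^{h\Lambda}\|_F/\sqrt N$ is added to $\rho$, the conclusion holds with $g=\Phi_h$.*

**Theorem 4.7 (Sharpness).** *If $H$ is quadratic, there are a class $\mathcal S$, an $\varepsilon>0$, and simulators on all large tori that have $\rho\equiv0$ and are not $\varepsilon$-faithful.*

The homogeneous, unforced lattice versions of the two graph environments of Sunder (2026) therefore fall on opposite sides. The checks certify simulators of pendula, but not simulators of linear oscillators.

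## 5. Limitations and Extensions

**Thresholds.** Theorem 4.1 uses compactness. The threshold depends on $\varepsilon$, $H$ and $\mathcal S$, and we obtain no rate. Membership in $\mathcal S$ is assumed, not tested.

**Graphs.** Homogeneity of the law supplies the plane waves used in the proof. Disordered laws and general graphs remain open here. Pinning is also used: the unpinned class contains the Toda chain, which has additional commuting flows.

**Regularity and noise.** Analyticity carries information from the rest state to the whole test region, so ReLU networks are not covered. Corollary 4.5 assumes a noiseless observation.

**Local clocks.** Without shared weights, the elapsed time may vary slowly across a large torus. Definition 2.4 allows this, and Corollary 4.6 gives two ways to remove it.

## 6. Conclusion

For pinned anharmonic lattices, a local analytic map with small symplectic and energy residuals must follow the flow of the law. The thresholds do not deteriorate as the lattice grows. Within this class, the quadratic laws are the only ones for which the verifier can be fooled.

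## Impact Statement

This work is theoretical. Since its thresholds are not explicit, it should not be used as a numerical safety guarantee for a deployed simulator.

## References

Aks, S. O. Proof that scattering implies production in quantum field theory. *J. Math. Phys.*, 6:516–532, 1965.

Baldi, P. and Rinott, Y. On normal approximations of distributions in terms of dependency graphs. *Ann. Probab.*, 17:1646–1650, 1989.

Cedillo Vayson de Pradenne, C., Cotler, J., and Huang, H.-Y. Learning Hamiltonians at long times. arXiv:2606.05690, 2026.

Chartier, P., Faou, E., and Murua, A. An algebraic approach to invariant preserving integrators: the case of quadratic and Hamiltonian invariants. *Numer. Math.*, 103:575–590, 2006.

Chen, Y., Guo, W., and Zhong, X. A weighted patch-splitting method for learning symplectic flow maps on Hamiltonian lattices. arXiv:2612.22421, 2026.

Coleman, S. and Mandula, J. All possible symmetries of the S matrix. *Phys. Rev.*, 159:1251–1256, 1967.

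Ge, Z. and Marsden, J. E. Lie–Poisson Hamilton–Jacobi theory and Lie–Poisson integrators. *Phys. Lett. A*, 133:134–139, 1988.

Rosly, A. A. and Selivanov, K. G. On amplitudes in self-dual sector of Yang–Mills theory. *Phys. Lett. B*, 399:135–140, 1997.

Shiraishi, N. Proof of the absence of local conserved quantities in the XYZ chain with a magnetic field. *EPL*, 128:17002, 2019.

Spohn, H. Collisional invariants for the phonon Boltzmann equation. arXiv:math-ph/0605069, 2006.

Sunder, H. Learning verifiable mathematical laws for scientific agents via graph-Hamiltonian world models. *3rd AI for Math Workshop at ICML*, 2026.

Tupper, P. F. A non-existence result for Hamiltonian integrators. arXiv:math/0607641, 2006.

Zakharov, V. E. and Schulman, E. I. On additional motion invariants of classical Hamiltonian wave systems. *Physica D*, 29:283–320, 1988.

## A. Locality and Plane Waves

Constants $C$ do not depend on $L$. Cauchy's estimates and (1) give, on $K^V$,

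$$|\partial_{l_1}\cdots\partial_{l_n}\Psi_j|\le C_n\,e^{-\gamma\max_\alpha|l_\alpha-j|}. \tag{3}$$

By (1), each $\Psi_j$ is a uniform limit of functions of finitely many variables. Hence $\Psi$ is analytic on an $\ell^\infty$-neighborhood of $K^V$, and its derivatives are given by the kernels in (3).

Apply Gronwall's inequality in the norms $\sup_le^{-\gamma|l-j|}|x_l|$. It shows that trivial symmetries are local simulators for suitable $r_0$ and $B$, uniformly for bounded $t$ and $v$. Viewing torus states as periodic states, it also shows that each component of the torus flow converges to that of the infinite flow as $L\to\infty$, uniformly over bounded states and times.

**Lemma A.1 (Local limits).** *Take simulators in $\mathcal S$ on tori with $L\to\infty$, each centered at a chosen root. Along a subsequence, every component and each of its derivatives converges uniformly on $K^{\mathbb Z^d}$ to that of a simulator in $\mathcal S$ on $\mathbb Z^d$.*

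*Proof.* Montel's theorem and a diagonal argument give convergence on finitely supported states. The limit satisfies (1) there, so it extends to all states. The tails are uniformly small by (1), and Cauchy's estimates handle derivatives. ∎

By (3), the entries of $Q$, of $Q':=D\Psi JD\Psi^\top-J$, and of

$$\nabla\Delta=D\Psi^\top\,\nabla H(\Psi)-\nabla H$$

also converge to the corresponding expressions for the limit. Multiplying the last expression by $D\Psi J$ shows that

$$Q'=0\ \text{ and }\ \nabla\Delta=0\quad\Longrightarrow\quad f\circ\Psi=D\Psi\,f. \tag{4}$$

The linearized field is $\Lambda(q,p)=(p,-\Omega q)$, where $\Omega$ is the convolution operator with symbol

$$\Omega(k)=m^2+\sum_{a\in E}2c_a(1-\cos k\cdot a).$$

For $z=(k,\omega)$ in the group $G=(\mathbb C/2\pi\mathbb Z)^d\times\mathbb C$, put $\mathcal D(z)=\Omega(k)-\omega^2$. A *wave* is a point $z$ with $\mathcal D(z)=0$ and $\omega\ne0$. Its *velocity* is $\nabla\omega=\nabla\Omega(k)/2\omega$. The state $\varphi_z(j)=e^{ik\cdot j}(1,i\omega)$ satisfies $\Lambda\varphi_z=i\omega\varphi_z$. The derivative of $\sigma S_v\Phi_t$ at $0$ multiplies $\varphi_z$ by $\sigma e^{i(v\cdot k+t\omega)}$.

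**Lemma A.2 (Bounded clock).** *On $\mathbb Z^d$, the trivial symmetries in $\mathcal S$ satisfy $|t|,|v|\le T(H,\mathcal S)$.*

*Proof.* By (3) the multiplier has bounded gradient, so $|v+t\nabla\omega(k)|\le C$ for real $k$. Evaluate at $k=0$, where $\nabla\omega=0$, and at a point where $\nabla\omega\neq0$. ∎

## B. Wave Production Proof

### B.1. Amplitudes

An *$n$-resonance* is a tuple of $n\ge3$ waves with sum zero in $G$. Write $z_I=\sum_{\alpha\in I}z_\alpha=(k_I,\omega_I)$. Define

$$\Gamma_n(k_1,\dots,k_n)=U^{(n)}(0)+\sum_{a\in E}W_a^{(n)}(0)\prod_{\alpha=1}^n(e^{ik_\alpha\cdot a}-1).$$

The *amplitude* $\mathcal A_n$ is a sum over trees with leaves $1,\dots,n$ and internal degrees at least three. Each tree contributes the product of the following factors:

- $-\Gamma_l(k_{I_1},\dots,k_{I_l})$ for each internal vertex whose branches have leaf sets $I_1,\dots,I_l$;
- $1/\mathcal D(z_I)$ for each internal edge that separates $I$ from $I^c$.

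This formula makes sense for any tuple in $G$ with sum zero. The trees with an edge separating $I$ from $I^c$ contribute

$$\frac{\mathcal A_{|I|+1}\big((z_\alpha)_{\alpha\in I},-z_I\big)\;\mathcal A_{|I^c|+1}\big((z_\alpha)_{\alpha\in I^c},z_I\big)}{\mathcal D(z_I)}. \tag{5}$$

A resonance is *generic* if its velocities are pairwise distinct, and $z_I\ne0$ and $\mathcal D(z_I)\ne0$ whenever $2\le|I|\le n-2$. It is *active* if it is generic and $\mathcal A_n\ne0$. Both conditions are open.

### B.2. Reduction to a chain

Take $\ell=(1,M,\dots,M^{d-1})$ with the integer $M$ so large that the numbers $|\ell\cdot a|$, $a\in E$, are distinct and nonzero. Replacing $(a,W_a(y))$ by $(-a,W_a(-y))$ where necessary, assume $\ell\cdot a>0$.

On momenta proportional to $\ell$, the functions $\Omega$ and $\Gamma_n$ are those of a chain with the same potentials and edge lengths $\ell\cdot a$. An active resonance of that chain gives one of the original lattice. So assume from now on that $d=1$, $E\subset\mathbb Z_{>0}$ and $\gcd E=1$.

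In the coordinates $(w,\omega)$ with $w=e^{ik}$, the waves form a smooth algebraic curve $X$. The Laurent polynomial $\Omega$ changes sign for $w\in(1,\infty)$, so it is not a square. Hence $X$ is irreducible, and therefore connected. The velocity is nonconstant on $X$. We use two facts.

**(F1)** Near a pair of waves with different velocities, the sum map $X^2\to G$ is a local biholomorphism, by the inverse function theorem. Such a pair can absorb any small change in the other entries of a resonance.

**(F2)** If $g\in G$ is nonzero, then $\mathcal D(z+g)$ vanishes on no nonempty open subset of $X$. Otherwise it vanishes on all of $X$. Writing $g=(k_g,\omega_g)$, we would have $\Omega(k+k_g)=(\omega+\omega_g)^2$ for both signs of $\omega$. This forces $\omega_g=0$ and then $e^{iak_g}=1$ for every $a\in E$, so $g=0$.

Let $\mathcal R_n$ be the set of $n$-resonances whose velocities are not all equal. By (F1) it is a complex manifold.

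**Lemma B.1 (Genericity).** *Let $n\ge5$. In each connected component of $\mathcal R_n$, the nongeneric resonances lie in a proper analytic subset. If $\mathcal A_n\not\equiv0$ on the component, so do the inactive ones.*

*Proof.* Call a pair of indices *separated* if its velocities differ somewhere on the component. At such a point the other $n-2$ entries are local coordinates, so every disjoint pair is separated too. For $n\ge5$, the graph that joins disjoint pairs is connected. Hence all pairs are separated, and the velocities are pairwise distinct outside a proper analytic subset.

At a point with distinct velocities, let $2\le|I|\le n-2$. Vary two entries in $I$ and absorb the change with two entries outside $I$. Then $z_I$ fills an open subset of $G$. So neither $z_I$ nor $\mathcal D(z_I)$ vanishes identically. The last claim follows because $\mathcal A_n$ is meromorphic on the component. ∎

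### B.3. Complex resonances

Call $n\ge3$ an *anharmonic order* if $U^{(n)}(0)\ne0$ or some $W_a^{(n)}(0)\neq0$.

**Lemma B.2 (Seeds).** *If $n$ is the smallest anharmonic order, or the smallest odd one, there is an active $n$-resonance. If $n=3$, there is also an active $4$-resonance.*

*Proof.* In both cases $\mathcal A_n=-\Gamma_n$. For the second case, note that a tree with an odd number of leaves has an internal vertex of odd degree.

Let $r=\max E$. Since $\Omega=-c_rw^r(1+O(1/w))$, there is a branch of waves $Z(\omega)=(\kappa(\omega),\omega)$, holomorphic for large $\operatorname{Re}\omega$, with

$$w=e^{i\kappa}\sim C_0\,\omega^{2/r},\qquad \kappa'\sim-\frac{2i}{r\omega},\qquad \kappa''\sim\frac{2i}{r\omega^2},\qquad C_0\neq0 .$$

We let $\omega\to+\infty$ within a bounded distance of the real axis. The velocity $1/\kappa'$ then tends to infinity. The velocities of $Z(\omega)$ and $-Z(\omega+\nu)$ differ whenever $\nu$ has a nonzero limit.

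*Case $n\ge4$.* Choose real waves $y_1,\dots,y_{n-2}$ with positive frequencies and nonzero velocities. Take their momenta $k_\alpha$ to have sum zero and to satisfy $e^{iak_\alpha}\ne1$ for all $a\in E$. By the contraction principle, an $O(1/\omega)$ complex change of $y_1$ makes

$$\big(Z(\omega),\,y_1,\dots,y_{n-2},\,-Z(\omega+\nu)\big)$$

a resonance, where $\nu$ is the total frequency of the $y_\alpha$. It lies in $\mathcal R_n$.

The product belonging to edge $a$ in $\Gamma_n$ has exact order $|w|^a$. These orders are distinct and unbounded, so $\Gamma_n\ne0$ for large $\omega$. For $n\ge5$, Lemma B.1 finishes the proof.

For $n=4$ we check genericity directly. The velocities of $y_1$ and $y_2$ have opposite nonzero limits, so all four velocities are distinct. All pair sums have nonzero frequency. Finally,

$$\mathcal D(y_1+y_2)\to m^2-4\Omega(k_1)\ne0,\qquad \omega^{-2}\,\mathcal D(Z(\omega)+y_\alpha)\to e^{irk_\alpha}-1\ne0 .$$

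*Case $n=3$.* Fix a sign $\sigma$. The contraction principle gives a wave $y(\omega)=(k(\omega),\nu(\omega))\to(0,\sigma m)$, holomorphic in $\omega$, such that

$$Z(\omega)+y(\omega)=Z(\omega^+),\qquad \omega^+=\omega+\nu(\omega).$$

Here $k\sim\sigma m\kappa'$, and Cauchy's estimate gives $k'\sim\sigma m\kappa''$. The triple $(Z(\omega),y(\omega),-Z(\omega^+))$ is generic.

If all $W_a'''(0)$ vanish, then $\Gamma_3=U'''(0)\neq0$. Otherwise, let $a$ be the largest edge with $W_a'''(0)\neq0$. On this triple,

$$\Gamma_3=U'''(0)+(1+o(1))\,\sigma C_1\,\omega^{2a/r-1},$$

with $C_1\ne0$ independent of $\sigma$. This is eventually nonzero if $2a\neq r$. If $2a=r$, it is eventually nonzero for at least one $\sigma$, which we choose. So the triple is active.

Now write $\omega^{++}=(\omega^+)^+$ and consider

$$\big(Z(\omega),\,y(\omega),\,y(\omega^+),\,-Z(\omega^{++})\big).$$

Its velocities are distinct. For the middle two entries, this follows from $k(\omega^+)-k(\omega)\sim m^2\kappa''\ne0$ and $\Omega''(0)>0$. Its pair sums have nonzero frequency. There are three ways to split it into pairs.

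- For entries 2 and 3, $\mathcal D\to-3m^2\neq0$.
- For entries 1 and 3, put $\nu^+=\nu(\omega^+)$. Their sum has frequency $\omega+\nu^+$ and momentum $\kappa(\omega+\nu^+)+\eta$, where
$$\eta=\kappa(\omega^++\nu^+)-\kappa(\omega^+)-\kappa(\omega+\nu^+)+\kappa(\omega)\sim m^2\kappa''(\omega).$$
Hence $\mathcal D\sim ir\eta\,\omega^2\ne0$.
- For entries 1 and 2, $\mathcal D=0$. The numerator in (5) is a product of two nonzero values of $\Gamma_3$.

Move entry 2 slightly and absorb the change with entries 3 and 4. By (F2), the vanishing denominator becomes small and nonzero. Its term dominates $\mathcal A_4$, so the perturbed resonance is active. ∎

**Lemma B.3 (Gluing).** *If active resonances of sizes $n\ge4$ and $n'\ge3$ exist, so does one of size $n+n'-2$.*

*Proof.* The last entries of active $n$-resonances form a subset of $X$ that is open by (F1) and constructible by Chevalley's theorem. It is therefore cofinite. The same holds for $n'$, so we can choose active resonances $z,z'$ with $z_n=-z'_{n'}$.

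Vary $z$ in a small connected neighborhood among resonances with the same last entry. Let $I\subset\{1,\dots,n-1\}$ and $I'\subset\{1,\dots,n'-1\}$ be nonempty proper subsets. We claim that $\mathcal D(z_I+z'_{I'})$ does not vanish identically.

- If $|I|=1$, then $z_I$ fills an open subset of $X$ by (F1). Since $z'_{I'}\ne0$, (F2) applies.
- If $|I|=n-2$, replace both subsets by their complements. This negates the sum and reduces to the first case.
- Otherwise $z_I$ fills an open subset of $G$.

Choose $z$ so that all these quantities are nonzero. Delete the two last entries and concatenate. The result lies in $\mathcal R_{n+n'-2}$. Exactly one denominator vanishes there, namely the one that separates the entries of $z$ from those of $z'$.

Its numerator in (5) is $\mathcal A_n(z)\mathcal A_{n'}(z')\ne0$, and all other trees are bounded nearby. Since $n+n'-2\ge5$, Lemma B.1 supplies generic points arbitrarily close. Those close enough are active. ∎

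If $H$ is anharmonic, these lemmas give an active resonance of even size at least four. It is either a seed, or two copies of an odd seed of size at least five glued together. Repeated gluing gives arbitrarily large even sizes. If $H$ is not even, gluing on an odd seed gives arbitrarily large odd sizes.

### B.4. Real resonances

**Lemma B.4 (Crossing).** *For all sufficiently large $n$, if an active $n$-resonance exists, then a real one exists with $\sum\operatorname{sgn}\omega_\alpha$ equal to $2$ for even $n$ and $1$ for odd $n$.*

*Proof.* Fix a real $k_*$ with $\Omega'(k_*)\ne0$. The waves $y_\pm=(k_*,\pm\sqrt{\Omega(k_*)})$ have different velocities.

*Paths independent of $n$.* The sum map $X^2\to G$ is a dominant morphism of irreducible surfaces. It is therefore a finite covering over a neighborhood of some point $g_0$. Join each of the finitely many pairs over $g_0$ to $(y_+,y_+)$ by a path in $X^2$.

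Lift the sums along these paths to $\mathbb C^2$, starting from one lift of $g_0$, also denoted $g_0$. The lifted paths end at real points and lie in a fixed ball $\mathcal B$.

*Spectators.* Write $n-2=2M+\iota$ with $\iota\in\{0,1\}$. Choose $g_M\in\mathbb R^2$, bounded independently of $M$, that represents $-M(2k_*,0)-\iota y_-$ in $G$. For large $M$ and $g\in\mathcal B$, (F1) gives waves $y,y'$ near $y_+,y_-$ with

$$y+y'=(2k_*,0)+(g_M-g)/M .$$

They depend continuously on $g$, have different velocities, and are real when $g$ is real. Let $Y(g)\in X^{n-2}$ consist of $M$ copies of $y$, $M$ copies of $y'$, and $\iota$ copies of $y_-$. Its entries sum to $-g$.

*Continuation.* The first $n-2$ entries of active resonances form a constructible subset of the irreducible variety $X^{n-2}$. This subset has nonempty interior, so it is dense. Choose active resonances whose first $n-2$ entries tend to $Y(g_0)$. Along a subsequence, their last two entries converge to a pair over $g_0$. The limit lies in $\mathcal R_n$, in a component on which $\mathcal A_n\not\equiv0$.

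Move the last pair along its chosen path, and let the other entries be $Y(g)$, where $g$ is the lifted sum of the pair. We stay in the same component and arrive at a real resonance with sign sum $2-\iota$.

Near that point, the real resonances are the real points of a holomorphic chart given by (F1). They cannot lie in a proper analytic subset. By Lemma B.1, some of them are active. ∎

Together with the sizes obtained in Section B.3, this proves Proposition 4.3.

## C. Rigidity Proof

Throughout this appendix, $V=\mathbb Z^d$ and $\Psi$ satisfies (2).

**Lemma C.1 (The linear part is a multiplier).** *For real waves, $D\Psi(0)\varphi_z=s(z)\varphi_z$, where $s$ is real analytic and $s(-z)=\overline{s(z)}$.*

*Proof.* By (2), $D\Psi(0)$ commutes with $\Lambda$. Since $\Lambda^2=-\Omega$, each of its four scalar blocks $M$ commutes with $\Omega$. Put

$$u_k(j)=\sum_lM(j,l)e^{ik\cdot(l-j)} .$$

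By (3), $k\mapsto u_k\in\ell^\infty$ is real analytic. Commutation gives, as distributions in $\xi$,

$$\big(\Omega(k+\xi)-\Omega(k)\big)\,\widehat u_k(\xi)=0 .$$

For real $\xi_0\ne0$ modulo $2\pi$, we have $\Omega(\xi_0)>\Omega(0)$, because $E$ generates $\mathbb Z^d$. So $\widehat u_k$ vanishes on a fixed neighborhood of $\xi_0$ for all small $k$. By analyticity it does so for all $k$.

Thus $\widehat u_k$ is supported at $0$. Hence $u_k$ is a bounded polynomial, so it is constant, and $M$ is a convolution. The $2\times2$ symbol of $D\Psi(0)$ commutes with that of $\Lambda$, whose eigenvalues are distinct. This gives $s$, and the last identity holds because $\Psi$ is real. ∎

**Lemma C.2 (The linear part determines the map).** *Two local simulators that satisfy (2) and have the same derivative at $0$ agree on $K^V$.*

*Proof.* Suppose their Taylor series first differ at order $n\ge2$. Let $P$ be the difference of their $n$-th derivatives. Subtracting the order-$n$ terms of (2) gives

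$$\Lambda P(x_1,\dots,x_n)=\sum_\alpha P(x_1,\dots,\Lambda x_\alpha,\dots,x_n).$$

By (3), this identity extends to arguments with sufficiently slow exponential growth.

Take real waves $z_1,\dots,z_n$ with $\eta=\nabla\omega_1-\nabla\omega_2\ne0$. Replace $k_1,k_2$ by $k_1+i\tau\eta$ and $k_2-i\tau\eta$, continuing the frequencies analytically. The two growth factors cancel up to a factor controlled by (3). Hence $u=P(\varphi_{z_1},\dots,\varphi_{z_n})$ is bounded for small $\tau$.

It satisfies $\Lambda u=i\lambda u$ with $\lambda=\sum\omega_\alpha$, and

$$\operatorname{Im}\lambda=\tau|\eta|^2+O(\tau^2)\ne0$$

for small $\tau\ne0$. Then $\lambda^2\notin[0,\infty)$, so $\Omega-\lambda^2$ has an inverse with summable kernel. Since $(\Omega-\lambda^2)u=0$, we get $u=0$.

Letting $\tau\to0$, we see that $P$ vanishes on real waves with $\eta\ne0$. By density it vanishes on all real waves. The two waves of a given momentum span $\mathbb C^2$, so Fourier inversion gives $P=0$, a contradiction.

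The two maps therefore agree near $0$. Analytic continuation along segments from $0$ gives agreement on $K^V$. ∎

Applying Lemma C.2 to $\Psi$ and $S_v^{-1}\Psi S_v$ shows that $\Psi$ commutes with shifts.

**Lemma C.3 (Selection rule).** *At every real active resonance, $s(z_1)\cdots s(z_{n-1})=s(-z_n)$.*

*Proof.* We use the nilpotent multi-wave expansion of Rosly & Selivanov (1997). Take commuting symbols $\epsilon_1,\dots,\epsilon_{n-1}$ with $\epsilon_\alpha^2=0$. Put $\epsilon_I=\prod_{\alpha\in I}\epsilon_\alpha$ and $\chi_I=e^{i(k_I\cdot j+\omega_It)}$. Analytic maps act on sums $x=\sum_{I\ne\emptyset}\epsilon_Ix_I$ through their Taylor polynomials.

We solve $\dot x=f(x)$, starting from $q_{\{\alpha\}}=\chi_{\{\alpha\}}$. Suppose $q_{I'}=b_{I'}\chi_{I'}$ for all nonempty $I'\subsetneq I$. The coefficient of $\epsilon_I$ then reads

$$\ddot q_I+\Omega q_I=F_I\chi_I,\qquad F_I=-\sum\Gamma_{l+1}(k_{I_1},\dots,k_{I_l},-k_I)\,b_{I_1}\cdots b_{I_l}, \tag{6}$$

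where the sum is over partitions of $I$ into $l\ge2$ blocks.

For $2\le|I|\le n-2$, take $b_I=F_I/\mathcal D(z_I)$. For the full set $I_*=\{1,\dots,n-1\}$, unfolding the recursion gives $F_{I_*}=\mathcal A_n$. Since $z_{I_*}=-z_n$ is a wave, (6) is solved by

$$q_{I_*}=\frac{t\,\mathcal A_n}{2i\omega_{I_*}}\,\chi_{I_*}.$$

By (2), $y=\Psi(x)$ is also a solution. Because $\Psi$ commutes with shifts, $y_I$ is a constant vector times $\chi_I$ for $I\ne I_*$. We have $y_{\{\alpha\}}=s(z_\alpha)x_{\{\alpha\}}$. Induction in (6) then gives $y_I=\prod_{\alpha\in I}s(z_\alpha)\,x_I$ for $I\neq I_*$. So the source term for $y_{I_*}$ is $s(z_1)\cdots s(z_{n-1})\mathcal A_n\chi_{I_*}$.

On the other hand, $y_{I_*}$ equals $D\Psi(0)x_{I_*}$ plus a constant vector times $\chi_{I_*}$. Its position part is therefore $s(-z_n)q_{I_*}$ plus a constant multiple of $\chi_{I_*}$. Substituting this into the left side of (6) gives $s(-z_n)\mathcal A_n\chi_{I_*}$. Divide by $\mathcal A_n\ne0$. ∎

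**Proof of Theorem 4.2.** Take a resonance from Proposition 4.3, labeled so that $\omega_3>0$. The amplitude is symmetric, so Lemma C.3 gives, for all nearby real resonances,

$$\prod_\alpha s(z_\alpha)=|s(z_\beta)|^2\qquad\text{for every }\beta. \tag{7}$$

Since $n\ge5$ and the velocities are distinct, we can hold $z_1,z_2$ fixed, vary $z_3$ freely, and absorb the change with $z_4,z_5$.

Under this variation, (7) gives $|s(z_3)|=|s(z_1)|$. By analyticity and $s(-z)=\overline{s(z)}$, the modulus $|s|$ is a constant $c$. Moreover $c^n=c^2$. If $c=0$, Lemma C.2 gives $\Psi=0$.

Otherwise $c=1$. Write $s=e^{i\theta_\alpha(k)}$ near $z_\alpha$. By (7), $\sum\theta_\alpha(k_\alpha)$ is locally constant on the manifold of real resonances. Lagrange multipliers give $v\in\mathbb R^d$ and $t\in\mathbb R$ with

$$\nabla\theta_\alpha(k_\alpha)=v+t\nabla\omega_\alpha\qquad\text{for all }\alpha .$$

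The equations for $\alpha=1,2$ determine $(v,t)$, because these two velocities differ. Hence $(v,t)$ stays fixed when $z_3$ varies as above. Integrating, continuing analytically, and using $s(-z)=\overline{s(z)}$, we find

$$s(k,\omega)=\exp i\big(v\cdot k+t\omega+\theta_0\operatorname{sgn}\omega\big).$$

Periodicity in $k$ forces $v\in\mathbb Z^d$. Now (7) says that $\exp(i\theta_0\sum\operatorname{sgn}\omega_\alpha)=1$ at every real active resonance. By Proposition 4.3, $\sigma=e^{i\theta_0}$ equals $\pm1$, and it equals $1$ unless $H$ is even.

So $\Psi$ has the same linear part as the trivial symmetry $\sigma S_v\Phi_t$. By Lemma C.2 the two maps agree. ∎

## D. Certification Proof

We use the Efron–Stein inequality in the following form. If changing the $l$-th of finitely many independent variables changes $F$ by at most $d_l$, then $\operatorname{Var}F\le\sum_l d_l^2$.

We also use a *root selection* principle. Suppose countably many nonnegative node quantities $\xi_1,\xi_2,\dots$ have averages tending to zero along a sequence of tori. Then from any node sets of density bounded below, we can select roots at which all the quantities tend to zero. It suffices to minimize $\sum_r2^{-r}\min(1,\xi_r)$ over each set.

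### D.1. Soundness

Suppose Theorem 4.1(a) fails for some $\varepsilon$. Then there is a sequence of simulators with $L\to\infty$ and $\delta\to0$ such that $\Pr(\rho\le\delta)\ge\varepsilon$, each of which has more than $\varepsilon N$ inaccurate nodes.

**Step 1: the symplectic defects vanish on average.** By (3), changing one node changes $\|Q\|_F^2$ by at most $C$. Its variance is thus $O(N)$. Since $\|Q\|_F^2\le\delta^2N$ with probability at least $\varepsilon$, Chebyshev's inequality gives $\mathbb E\|Q\|_F^2=o(N)$.

To pass to $Q'$, let $A=D\Psi(x)$. By (3), $\|A\|\le C_2$ uniformly. Direct multiplication gives $Q'JA=AJQ$. Choose orthonormal bases with $JA\xi_l=\lambda_l\zeta_l$ and $\lambda_l\ge0$.

If $\lambda_l\ge1/(2C_2)$, the identity gives $|Q'\zeta_l|\le2C_2^2|Q\xi_l|$. Otherwise $|Q\xi_l|\ge1-C_2\lambda_l\ge\frac12$, while $|Q'\zeta_l|\le C_2^2+1$. Hence $\|Q'\|_F\le2(C_2^2+1)\|Q\|_F$, and $\mathbb E\|Q'\|_F^2=o(N)$.

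**Step 2: the drift has mean and variance $o(N)$.** Write $\Delta=\sum_j\Delta_j$ with $\Delta_j=h_j\circ\Psi-h_j$. These terms are uniformly bounded and satisfy $|\partial_l\Delta_j|\le Ce^{-\gamma|j-l|}$. Thus $\operatorname{Var}\Delta=O(N)$. The second term of $\rho$ then gives $\mathbb E\Delta=o(N)$.

Suppose $\operatorname{Var}\Delta/N\to\varsigma^2>0$ along a subsequence. Let $\mathbb E_{j,r}$ denote conditional expectation given the nodes within distance $r$ of $j$. Changing node $l$ changes $\Delta_j-\mathbb E_{j,r}\Delta_j$ by at most $C\min(e^{-\gamma r/2},e^{-\gamma|j-l|})$. By Efron–Stein,

$$\frac1N\operatorname{Var}\Big(\Delta-\sum_j\mathbb E_{j,r}\Delta_j\Big)\longrightarrow0\quad\text{as }r\to\infty,\ \text{uniformly in }N.$$

A sum of $N$ uniformly bounded variables, with a dependency graph of bounded degree and variance at least a constant times $N$, is asymptotically normal after standardization (Baldi & Rinott, 1989). Apply this for fixed large $r$, and then let $r\to\infty$. It follows that $(\Delta(x)-\Delta(x'))/\sqrt N$ converges in law to $\mathcal N(0,2\varsigma^2)$.

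This contradicts $\Pr(\rho\le\delta)\ge\varepsilon$ with $\delta\to0$. So $\operatorname{Var}\Delta=o(N)$.

**Step 3: the drift is uniformly flat at most nodes.** In the orthogonal Hoeffding decomposition of $\Delta$, each nonempty set of nodes lies in at most $C_r$ balls of radius $r$. Therefore

$$\sum_o\operatorname{Var}(\mathbb E_{o,r}\Delta)\le C_r\operatorname{Var}\Delta=o(N).$$

We claim that

$$\frac1N\sum_o\ \sup_{K^V}|\partial_o\Delta|\longrightarrow0. \tag{8}$$

The summands are uniformly bounded. If (8) fails, they exceed a positive constant on sets of positive density along a subsequence. Select roots $o$ in these sets with $\operatorname{Var}(\mathbb E_{o,r}\Delta)\to0$ for every $r$. By Lemma A.1, we may assume that $\partial_o\Delta$ converges uniformly to a function $\phi\ne0$ that is continuous in the product topology.

For fixed $r$, the function $\mathbb E_{o,r}\Delta-\mathbb E\Delta$ tends to zero in $L^2$. Its derivative in $x_o$ tends uniformly to $\mathbb E_{o,r}\phi$. Hence $\mathbb E_{o,r}\phi=0$ for every $r$. This gives $\phi=0$, a contradiction, and proves (8).

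**Step 4: the rest state is nearly fixed.** By (8), the oscillation of $\Delta$ on $K^V$ is $o(N)$. With Step 2, this gives $H(\Psi(0))=\Delta(0)=o(N)$.

All terms of $H$ are nonnegative. The values $\Psi_j(0)$ lie in a compact set on which $p^2/2+U(q)$ vanishes only at $0$. Thus $N^{-1}\sum_j|\Psi_j(0)|\to0$.

**Step 5: passage to the infinite lattice.** By Steps 1, 3 and 4, we can select *inaccurate* roots $o$ such that, for all fixed $j,l\in\mathbb Z^d$,

$$\mathbb E|Q'_{o+j,\,o+l}|^2\to0,\qquad \sup_{K^V}|\partial_{o+j}\Delta|\to0,\qquad \Psi_{o+j}(0)\to0 .$$

Take a local limit at these roots. It fixes $0$ and, by continuity, satisfies $Q'=0$ and $\nabla\Delta=0$ on all of $K^{\mathbb Z^d}$. By (4) it satisfies (2). It is not the zero map, since $Q'=0$.

By Theorem 4.2 and Lemma A.2, the limit is a trivial symmetry with $|t|,|v|\le T$. Both the simulators and the torus versions of this symmetry converge to it, uniformly on the finitely many components within distance $1/\varepsilon$ of the root. So the roots are eventually $\varepsilon$-accurate. This contradiction proves part (a). ∎

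### D.2. Completeness

Take any sequence of $\varepsilon$-faithful simulators with $\varepsilon\to0$ and $L\to\infty$. It suffices to show that $\rho\to0$ in probability.

The allowed parameters $(\sigma,v,t)$ form a compact set. Hence every local limit at accurate roots is a trivial symmetry. Such a limit fixes $0$ and has $Q=0$ and $\nabla\Delta=0$. It follows that

$$\sum_l\sup_{K^V}|Q_{ol}|^2,\qquad \sup_{K^V}|\partial_o\Delta|,\qquad |\Psi_o(0)|$$

tend to zero uniformly over accurate nodes $o$. They are bounded at the remaining $o(N)$ nodes.

Therefore $\sup\|Q\|_F^2=o(N)$. Both $\Delta(0)$ and the oscillation of $\Delta$ are $o(N)$, and Efron–Stein gives $\operatorname{Var}\Delta=o(N)$. So all three terms of $\rho$ tend to zero in probability. ∎

## E. Corollaries and Sharpness

**Proof of Corollary 4.4.** Energy conservation at $0$ gives $H(\Psi(0))=0$, so $\Psi(0)=0$. By (3), we may differentiate the energy identity term by term. This gives $\nabla\Delta=0$ on finitely supported states, and on $K^V$ by continuity. Now apply (4) and Theorem 4.2. The zero map is not symplectic.

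If the receptive field is bounded, the position–position block of $D\Psi(0)$ has a trigonometric polynomial as its symbol. That symbol is $\sigma e^{iv\cdot k}\cos(t\sqrt{\Omega(k)})$. For $t\ne0$ it grows doubly exponentially along imaginary directions, which is impossible. ∎

**Proof of Corollary 4.5.** We may assume $\varepsilon<1$. Here $Q=0$. If $|\Delta(x)|\le\delta\sqrt N$ with probability at least $\varepsilon$, then $\rho\le3\delta$ with probability at least $\varepsilon^2$. For small $\delta$ and large $L$, Theorem 4.1(a) makes $\Psi_\star$ $\varepsilon^2$-faithful, and hence $\varepsilon$-faithful. ∎

**Proof of Corollary 4.6.** For (i), take $g$ from one accurate node. Both $\Psi$ and $g$ commute with shifts, so the bound holds at every node.

For (ii), repeat Section D.1 with accuracy measured against $\Phi_h$. In Step 5, also select the roots so that the nearby entries of $D\Psi(0)-e^{h\Lambda}$ tend to zero. The limit then has linear part $e^{h\Lambda}$, so it equals $\Phi_h$ by Lemma C.2. ∎

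**Proof of Theorem 4.7.** Let $\Psi=\exp(\Omega\Lambda)$. This is the time-one flow of $\frac12p\cdot\Omega p+\frac12q\cdot\Omega^2q$, which Poisson-commutes with the quadratic law $H$. So $\rho\equiv0$. As the exponential of a bounded finite-range operator, $\Psi$ lies in one class $\mathcal S$ for all $L$.

Suppose it were $\varepsilon$-faithful along a sequence with $\varepsilon\to0$ and $L\to\infty$. Its local limit would be a trivial symmetry, so its multiplier would satisfy $e^{i\omega^3}=\sigma e^{i(v\cdot k+t\omega)}$. Differentiating gives $(3\omega^2-t)\nabla\omega=v$. At $k=0$ this yields $v=0$. The identity is then impossible, because $\omega$ is analytic and nonconstant. ∎
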